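# Slight risk aversion can stabilize mixed equilibria in large games of strategic complements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Echenique and Edlin proved that mixed equilibria are unstable under strict strategic complementarities. We show that their theorem does not extend to ordinal complementarities, and that with enough players it fails for every smooth non-affine utility of money. For large even $n$, we construct an $n$-player game with strict complementarities in money, in which marginal utility varies by a factor $1+O(\log n/\sqrt n)$ and a regular, completely mixed equilibrium is locally stable under fictitious play with independent beliefs. Among two-strategy games, this order is optimal for fifty-fifty equilibria that are locally zero-sum, as ours is. It is optimal up to the logarithm for completely mixed equilibria that are stable at all learning speeds. For two-strategy games with equal mixing probabilities, common priors and upward tie-breaking, the threshold factor for stability is $1+(1+o(1))\sqrt{2\pi/n}$.

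*JEL classification:* C72; C73; D81

*Keywords:* Mixed equilibrium; Fictitious play; Single crossing; Risk aversion; Influences

## 1. Introduction

Suppose that $n$ firms each decide whether to adopt a technology, and that the profit from adopting rises with every other firm that adopts. To find the pure equilibria we need not know how the owners feel about risk. Much of the theory of strategic complementarities is ordinal in this way: Milgrom and Shannon [18] obtain extremal equilibria and their comparative statics from single crossing.

May we also discard the properly mixed Nash equilibria (PMNE) without knowing attitudes to risk? Echenique and Edlin [6] show that, in a game of strict strategic complementarities (GSSC), every equilibrium in which at least two players mix is unstable under myopic learning with weakly monotone beliefs. Their hypothesis concerns von Neumann–Morgenstern utility. It follows from complementarities in profits when the owners are risk neutral.

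We show that risk neutrality cannot be dropped, and we measure how far it can be relaxed. Let $\kappa$ bound the ratio of a player's largest to her smallest marginal utility of money. Players learn by fictitious play, treating their opponents as independent.

1. For large even $n$, a ratio $\kappa=1+O(\log n/\sqrt n)$ allows a regular, completely mixed equilibrium to attract all nearby beliefs. This holds for all sufficiently heavy priors, all ways of breaking ties and all learning speeds (Theorem 1).
2. Instability under fictitious play survives in finite games with totally ordered strategies if $n=2$ or $\kappa^2\le 1+1/n$. In two-strategy games with $\kappa^2\le 1+4/\sqrt n$, no completely mixed equilibrium is stable at all speeds (Theorem 2).
3. In two-strategy games with equal mixing probabilities, common priors and upward tie-breaking, stability first becomes possible at $\kappa=1+(1+o(1))\sqrt{2\pi/n}$ (Theorem 3).
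4. The logarithm is necessary for fifty-fifty equilibria that are locally zero-sum, as those of Theorem 1 are (Theorem 4).

Other work on learning supports the message of [6]. Hofbauer and Sandholm [12] and Benaïm and Faure [3] analyze stochastic fictitious play under increasing differences, again a cardinal assumption. Hoffmann [14] studies instability under strategic substitutes. Arigapudi, Heller and Schreiber [1] do find stable interior states in coordination games, but some of their agents respond to small samples, and the stable states are typically not Nash equilibria. Liang, Mohammadi and Zhang [16] study fictitious play with nonlinear evaluations of risk in two-player games. Hofbauer and Hopkins [11] and So and Ma [20] show how restrictive the stability of a mixed equilibrium is in general games.

It is well known that expectations need not preserve single crossing [2,19]. That alone does not produce a stable equilibrium, as the two-player case of Theorem 2 shows. We know of no earlier stable PMNE under strict single crossing, and of no earlier bounds on the curvature that one requires.

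An eight-player example shows the mechanism. Each player chooses $s_i\in\{-1,1\}$. She labels her seven opponents by the integers modulo 7, and calls the seven sets $\{k,k+1,k+3\}$ *lines*. This is the Fano plane. Any set of opponents or its complement contains a line, but not both.

Let $\chi(s_{-i})$ be positive if the opponents who choose $1$ include a line, and negative otherwise. Let $|\chi|=19$ if those who choose $1$, or those who choose $-1$, form exactly a line, and let $|\chi|=1$ otherwise. Arrange the players in pairs $\{i,i'\}$ with signs $\epsilon_i=-\epsilon_{i'}\in\{-1,1\}$. Player $i$'s utility gain from choosing $1$ rather than $-1$ is
$$d_i=2\chi(s_{-i})+\epsilon_i s_{i'}.$$
She strictly prefers to adopt if some line of opponents adopts, and strictly prefers not to otherwise. So the game satisfies strict single crossing.

Now let the $s_j$ be independent with means $x_j$. The sets containing a line number $7,28,21,7,1$ in sizes $3,\dots,7$, and
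$$-19\cdot 7+28+3\cdot 21+5\cdot 7+7=0.$$
Thus at $x=0$ the odd function $\chi$ is uncorrelated with $\sum_{j\ne i}s_j$, and by symmetry with each $s_j$. The expected gain is therefore $\epsilon_ix_{i'}$ plus terms of degree at least three. Near the fifty-fifty profile the players are in effect playing four games of Matching Pennies, and fictitious play converges to that profile (Lemma 2). The example exploits the known fact that the Fano voting rule is not even roughly weighted [9].

Sections 2 and 3 set out the games and the learning model. Section 4 presents the construction, and Section 5 the lower bounds. Section 6 checks that our beliefs satisfy the assumption of [6]. The theorems are proved in Section 7.

## 2. Preliminaries

### 2.1. Complementarities and utility

There are $n\ge2$ players. Each strategy set $S_i$ is a finite chain with at least two elements, and products carry the product order. "Increasing" means weakly increasing. We write $z^\pm=\max\{\pm z,0\}$.

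Payoffs $w=(w_i)$ form a ***GSSC*** if $w_i(a',s_{-i})-w_i(a,s_{-i})$ is strictly increasing in $s_{-i}$ whenever $a<a'$.

**Definition 1.** Let $\kappa\ge1$. A game with utilities $(u_i)$ is a ***$\kappa$-GSSC*** if $u_i=\varphi_i\circ w_i$, where $w$ is a GSSC and each $\varphi_i$ is a function on an interval whose difference quotients lie in $[\ell_i,\kappa\ell_i]$ for some $\ell_i>0$.

A $1$-GSSC is a GSSC. In any $\kappa$-GSSC the players rank pure profiles as they do in $w$, so strict single crossing holds. Player $i$'s utility gain from raising $a$ to $a'$ has the form
$$d=c\,r,\qquad r:S_{-i}\to\mathbf R\text{ strictly increasing},\qquad c:S_{-i}\to[1,\kappa].\tag{1}$$

### 2.2. Binary games

A game is ***binary*** if every $S_i=\{-1,1\}$. We then identify a mixed profile with its vector of means $x\in[-1,1]^n$, and call $x=0$ the ***uniform*** profile.

Let $d_i$ be $i$'s gain from choosing $1$, and let $F_i(x)=E_xd_i$. This is a multilinear polynomial, and it is odd if $d_i$ is odd. The Jacobian of $F$ at $0$ has entries $J_{ij}=E_0[d_is_j]$.

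A uniform equilibrium is ***regular*** if $J$ is nonsingular. It is ***locally zero-sum*** if $J$ becomes skew-symmetric when its rows are multiplied by suitable positive numbers.

### 2.3. Three inequalities

The first two hold for any product measure on a product of finite chains.

*Harris* [10]. If $f$ and $g$ are increasing, then $E[fg]\ge Ef\,Eg$.

*Efron–Stein* [7]. For every $f$, $\operatorname{Var}f\le\sum_jE\operatorname{Var}(f\mid s_{-j})$.

*Talagrand* [21, Theorem 1.5]. Give $\{-1,1\}^m$ the uniform measure. Let $D_jg$ be half the change in $g$ when $s_j$ goes from $-1$ to $1$. There is a universal constant $C_0$ such that, for every real-valued $g$,
$$\operatorname{Var}g\le C_0\sum_{j:\,D_jg\ne0}\frac{\|D_jg\|_2^2}{\log\left(e\|D_jg\|_2/\|D_jg\|_1\right)}.$$
This refines the theorem of Kahn, Kalai and Linial [15].

## 3. Learning model

In period $t=0,1,\dots$, player $i$ holds a belief $\mu_i^t$, a probability distribution on $S_{-i}$. She plays a best response $s_i^t$ to it. As in [6], $\psi\sigma=(\sigma_{-i})_i$ denotes the beliefs that correspond to a mixed profile $\sigma$.

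Fix a prior weight $T\ge1$ and speeds $\lambda\in(0,1]^n$, and put $a_t=1/(T+t+1)$. To obtain $\mu_i^{t+1}$, take a draw from $\mu_i^t$. Independently for each $j\ne i$, overwrite its $j$th coordinate by $s_j^t$ with probability $\lambda_ja_t$. The new belief is the distribution of the result. Any sequence of beliefs and play obtained in this way is a ***path***.

A path is ***standard*** if all speeds are $1$ and $\mu^0=\psi x^0$ for a mixed profile $x^0$. Then $\mu^t=\psi x^t$, where
$$x_j^{t+1}=(1-a_t)x_j^t+a_t\delta_{s_j^t}.$$
This is ordinary fictitious play with independent beliefs [8]. General paths allow priors that are correlated or that differ across players. They also allow some players' behavior to be learned faster than others'.

**Definition 2.** An equilibrium $\sigma$ is ***stable*** for a class of paths if, for every neighborhood $U$ of $\psi\sigma$, there are a neighborhood $V$ and a number $T_0$ such that every path in the class with $\mu^0\in V$ and $T\ge T_0$ stays in $U$ and converges to $\psi\sigma$. The equilibrium is

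- ***strongly stable*** if, for each $\lambda$, it is stable for the class of all paths with speeds $\lambda$;
- ***weakly stable*** if it is stable for the standard paths that break ties in favor of the larger strategy.

**Definition 3.** An equilibrium $\sigma$ is ***repelling*** if there are profiles $x^0$ arbitrarily close to $\sigma$ with the following property: some neighborhood of $\psi\sigma$ is never entered by any standard path from $x^0$.

Strong stability implies weak stability, and a repelling equilibrium has neither property. Section 6 shows that a strongly stable equilibrium is not unstable in the sense of [6].

## 4. Stability of mixed equilibria

### 4.1. Intuition for the construction

In (1), $r$ is the monetary gain from a higher strategy and $c$ is marginal utility. Opponents affect a player's wealth as well as her gain, so they affect $c$. At a mixed equilibrium, her incentive responds to opponent $j$ through $E[c\,r\,s_j]$. We want a nearly constant $c$ to cancel this response for every $j$.

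Let $Y$ be the sum of the opponents' strategies, which is typically of order $\sqrt n$, and let $r$ be of order one. Raising $c$ by $\gamma$ wherever $rY<0$ lowers $E[c\,rY]$ by about $\gamma\sqrt n$, provided that $r$ and $Y$ often disagree in sign. So we need a monotone $r$ that treats opponents alike and is almost uncorrelated with their sum.

The tribes function of Ben-Or and Linial [5] has this property. It splits the opponents into small teams and asks whether some team adopts unanimously. For it, $E[rY]$ is of order $\log n$, so $\gamma$ of order $\log n/\sqrt n$ suffices. Once the first-order complementarities are canceled, a small Matching Pennies term governs the local dynamics.

### 4.2. Main result

A ***utility of money*** is a continuously differentiable function $\varphi$ on an open interval, with $\varphi'>0$.

**Theorem 1.** *There are constants $C$ and $n_0$ with the following property. Let $n\ge n_0$ be even, and let $\varphi$ be a utility of money with*
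$$\frac{\sup\varphi'}{\inf\varphi'}\ge1+C\frac{\log n}{\sqrt n}.$$
*Then there is a binary $n$-player GSSC $w$, with values in the domain of $\varphi$, such that the uniform profile is a regular, locally zero-sum and strongly stable equilibrium of the game $(\varphi\circ w_i)_i$.*

*In particular, taking $\varphi=\log$ on $(1,\kappa)$ with $\kappa=1+C\log n/\sqrt n$ gives a $\kappa$-GSSC with such an equilibrium.*

**Proof.** See Section 7.

**Remarks.**

1. The equilibrium remains stable under smooth payoff noise. Logistic shocks give the dynamics $\dot x_i=\lambda_i(\tanh(F_i(x)/\eta)-x_i)$. In our games the linearization at $0$ consists of $2\times2$ blocks with negative trace and positive determinant, for every noise level $\eta>0$.
2. Convergence relies on exact cancellations, and we do not claim it for an open set of games. Staying close is robust. Given $U$ and $\lambda$, Lemma 1 shows that paths starting near $\psi\sigma$ with large $T$ stay in $U$ in all sufficiently close games.
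3. Independence matters. If players track the joint frequencies of their opponents' strategies, as in Section 6 of [6], the two-player argument for Theorem 2(a) gives instability for every $n$ and $\kappa$.

Together with Theorem 1 of [6], our theorem characterizes risk neutrality.

**Corollary 1.** *Let $\varphi$ be a utility of money. The conclusion of Echenique and Edlin's theorem holds in $(\varphi\circ w_i)_i$ for every GSSC $w$ with values in the domain of $\varphi$, and any number of players, if and only if $\varphi$ is affine.*

The choice $\varphi=\exp$ shows that the conclusion can fail when the *logarithms* of payoffs form a GSSC. Log-supermodularity is the form of complementarity that Milgrom and Roberts [17] verify for many demand systems in price competition.

## 5. How much curvature is needed

We first give conditions under which instability survives.

**Theorem 2.** *Let $\sigma$ be an equilibrium of an $n$-player $\kappa$-GSSC in which at least two players mix properly.*

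*(a) If $n=2$, or if $\kappa^2\le1+1/n$, then $\sigma$ is repelling.*

*(b) Suppose $\sigma$ is completely mixed and gives each player's largest strategy probability at least $\beta>0$. If $\kappa^2\le1+2\sqrt{\beta/n}$, then $\sigma$ is repelling.*

*(c) Suppose the game is binary and $\sigma$ is completely mixed. If $\kappa^2\le1+4/\sqrt n$, then $\sigma$ is not strongly stable.*

For fixed $\beta\le1/2$, the order $n^{-1/2}$ in (b) is exact. In the binary case with equal probabilities we can also find the constant. Let $\kappa_n$ be the infimum of the $\kappa$ for which some binary $n$-player $\kappa$-GSSC has a weakly stable PMNE in which all players choose $1$ with the same probability.

**Theorem 3.** *As $n\to\infty$,*
$$\kappa_n=1+(1+o(1))\sqrt{2\pi/n}.$$
*The upper bound is achieved with uniform equilibria. Moreover, $\kappa_4\le5$.*

The equilibria constructed for Theorem 3 are not regular, and our proof of their stability uses the common prior and the tie-breaking rule. Theorem 1 removes these restrictions at the cost of a logarithm. For locally zero-sum equilibria, that cost is unavoidable.

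**Theorem 4.** *There are $c_0>0$ and $n_1$ such that, if a binary $\kappa$-GSSC with $n\ge n_1$ players has a locally zero-sum uniform equilibrium, then $\kappa\ge1+c_0\log n/\sqrt n$.*

The three theorems are proved in Section 7. They leave three questions open. We do not know whether strong stability alone forces the logarithm. With unrestricted probabilities, the threshold value of $\kappa-1$ for weak stability is located only between the orders $1/n$ and $1/\sqrt n$. And the least number of players that allows a strongly stable, completely mixed equilibrium for some $\kappa$ is located only between three and eight.

## 6. Weak monotonicity of beliefs

Echenique and Edlin call beliefs *weakly monotone* if the following holds. Whenever $i$'s opponents play weakly above the supremum of the support of $\mu_i^t$ in every period from $t$ to $t'-1$, the belief $\mu_i^{t'}$ first-order stochastically dominates $\mu_i^t$.

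They call $\sigma$ *unstable* if there are initial beliefs arbitrarily near $\psi\sigma$ from which every myopic process with weakly monotone beliefs stays outside some neighborhood of $\psi\sigma$.

**Proposition 1.** *The beliefs of Section 3 are weakly monotone for every prior, $T$ and $\lambda$. Hence a strongly stable equilibrium is not unstable in the sense of [6].*

**Proof.** A draw from $\mu_i^{t'}$ is obtained from a draw from $\mu_i^t$ by overwriting some coordinates with strategies played in periods $t,\dots,t'-1$. Under the hypothesis, each final coordinate is at least the original one. This coupling gives stochastic dominance. For the second claim, strong stability supplies a convergent, myopic, weakly monotone process from every initial belief near $\psi\sigma$. □

## 7. Proofs

Lemmas 1–3 are used in the constructions, and Lemmas 4–6 in the lower bounds.

### 7.1. The construction

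The first lemma adapts the usual Lyapunov function for zero-sum games [13] and the usual comparison with a differential inclusion [4].

**Lemma 1.** *Partition $\{1,\dots,k\}$ into pairs $\{i,i'\}$ with signs $\epsilon_i=-\epsilon_{i'}$. Let $F_i(x)$ be a polynomial equal to $\alpha_i\epsilon_ix_{i'}$ plus terms of degree at least three, where $\alpha_i>0$. Fix $\lambda\in(0,1]^k$. Consider sequences in $[-1,1]^k$ with*
$$x_i^{t+1}=x_i^t+\lambda_ia_t(s_i^t-x_i^t),\qquad s_i^t\in\{-1,1\},\qquad s_i^t\,(F_i(x^t)+e_i^t)\ge0.$$
*For every $\rho>0$ there is $\delta>0$ such that, if $|x^0|$, $\sup_t|e^t|$ and $1/T$ are at most $\delta$, then $|x^t|\le\rho$ for all $t$. If also $e^t\to0$, then $x^t\to0$.*

**Proof.** By rescaling $F_i$ and $e_i$, assume $\alpha_i=1$. Let $\Lambda=\operatorname{diag}(\lambda)$ and $K=DF(0)$, which is skew-symmetric.

*Step 1.* Call a Lipschitz curve $y$ a *solution* if, almost everywhere, $\dot y=\Lambda(b-y)$, where $b\in[-1,1]^k$ and $b_i=\operatorname{sgn}F_i(y)$ whenever $F_i(y)\ne0$.

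Let $H(y)=\sum_i\lambda_i|F_i(y)|$. A Lipschitz function has derivative zero almost everywhere on its zero set. So, almost everywhere along a solution,
$$\dot H=(\Lambda b)\cdot DF(y)\,\Lambda(b-y).$$
We have $DF(y)=K+O(|y|^2)$ and $(\Lambda b)\cdot K\Lambda b=0$. Also,
$$(\Lambda b)\cdot K\Lambda y=\sum_i\lambda_i\lambda_{i'}b_i\epsilon_iy_{i'}=\sum_i\lambda_i\lambda_{i'}|F_i(y)|+O(|y|^3).$$
Hence $\dot H\le-(\min_i\lambda_i)H+O(|y|^2)$.

Near $0$, $H(y)$ lies between two positive multiples of $|y|$, so it decays exponentially. Thus there are $R,L>0$ and $B\ge1$ such that every solution with $|y(0)|\le2R$ satisfies $|y(\tau)|\le B|y(0)|$ on $[0,L]$ and $|y(L)|\le|y(0)|/2$.

*Step 2.* Place $x^t$ at time $\sum_{u<t}a_u$ and interpolate linearly, obtaining a curve $x(\tau)$. For each $\eta>0$ there is $\delta(\eta)>0$ such that any piece of duration $L$ on which $a_t,|e^t|\le\delta(\eta)$ is uniformly within $\eta$ of a solution.

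Indeed, otherwise there is a sequence of pieces that stay at distance at least $\eta$ from all solutions, while their steps and errors tend to zero. The pieces are uniformly Lipschitz, so a subsequence converges uniformly to a curve $y$. Passing to the limit in the integrated recursion gives $b:=y+\Lambda^{-1}\dot y\in[-1,1]^k$ almost everywhere. On a compact interval where $F_i(y)\ne0$, all late pieces have $s_i^t=\operatorname{sgn}F_i(y)$, so $b_i$ takes that value. Thus $y$ is a solution, a contradiction.

*Step 3.* On such a piece, if $\eta\le R$ and $|x(\tau)|\le R$, then
$$\max_{[\tau,\tau+L]}|x|\le B(|x(\tau)|+2\eta),\qquad|x(\tau+L)|\le\tfrac12|x(\tau)|+2\eta.$$
Choose $\eta$ with $4\eta\le R$ and $6B\eta\le\rho$, and put $\delta=\min\{\eta,\delta(\eta)\}$. By induction, $|x(lL)|\le4\eta$ for every integer $l\ge0$. So $|x|\le\rho$ throughout.

If $e^t\to0$, the two inequalities eventually hold with any smaller $\eta'>0$. Then $\limsup|x|\le6B\eta'$, and so $x^t\to0$. □

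**Lemma 2.** *Pair the players of a binary game as in Lemma 1. Suppose each $d_i$ is odd, $J_{ii'}=\alpha_i\epsilon_i$ with $\alpha_i>0$, and all other entries of $J$ vanish. Then the uniform profile $\sigma$ is a regular, locally zero-sum and strongly stable equilibrium.*

**Proof.** By oddness, $F$ has the form required in Lemma 1. Only stability needs an argument.

Given a path, define $x^t$ from its play by the recursion in Lemma 1, with $x^0=0$. Let $\nu_i^t$ be the product measure on $S_{-i}$ with means $x_{-i}^t$. Then $\mu_i^t$ and $\nu_i^t$ arise from $\mu_i^0$ and $\sigma_{-i}$ by the same random overwriting.

Once every coordinate has been overwritten, the initial draw is irrelevant. So $\|\mu_i^t-\nu_i^t\|_1$ is at most $\|\mu_i^0-\sigma_{-i}\|_1$ times the probability that some coordinate has not been overwritten. That probability tends to zero because $\sum_ta_t=\infty$. Now apply Lemma 1 with $e_i^t=E_{\mu_i^t}d_i-F_i(x^t)$. □

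**Lemma 3.** *Let $\varphi$ be a utility of money. For each $i$, let $d_i$ and $r_i$ be functions on $\{-1,1\}^{n-1}$, with $r_i$ increasing and nowhere zero. Suppose $d_i/r_i>0$ and*
$$\frac{\max(d_i/r_i)}{\min(d_i/r_i)}<\frac{\sup\varphi'}{\inf\varphi'}.$$
*Then there is a binary GSSC $w$ such that $i$'s gain under $\varphi\circ w_i$ is a positive constant times $d_i$.*

**Proof.** Adding a small positive multiple of $\sum_{j\ne i}s_j$ to $r_i$ preserves the hypotheses. So assume that $r_i$ is strictly increasing.

Choose points $y,z$ and a constant $\ell>0$ with $\varphi'(y)<\ell d_i(s)/r_i(s)<\varphi'(z)$ for all $s\in S_{-i}$. For small $\zeta>0$ and every $s$, the continuous function
$$h\mapsto\frac{\varphi(h+\zeta r_i(s))-\varphi(h)}{\zeta r_i(s)}$$
is defined between $y$ and $z$. It is below $\ell d_i(s)/r_i(s)$ at $y$ and above it at $z$, so it takes that value at some $h(s)$.

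Put $w_i(-1,s)=h(s)$ and $w_i(1,s)=h(s)+\zeta r_i(s)$. The monetary gain $\zeta r_i$ is strictly increasing, and the utility gain is $\zeta\ell d_i$. □

The example in the Introduction satisfies Lemma 2. With $r_i=\operatorname{sgn}\chi$ we have $1\le d_i/r_i\le39$. Lemma 3, with $\varphi=\log$ on $(1,40)$, realizes it as a $40$-GSSC.

**Proof of Theorem 1.** All expectations are under the uniform measure.

*Step 1: an odd tribes function.* Let $k$ be the largest integer with $m:=k2^k\le n-2$. Then $m\ge(n-2)/4$. Split $m$ variables into $2^k$ teams of size $k$. Let $g(s)=1$ if all members of some team choose $1$, and $g(s)=0$ otherwise. Put
$$q(s)=g(s)-g(-s),\qquad Y=s_1+\dots+s_m.$$
The function $q$ is odd and increasing, with values in $\{-1,0,1\}$.

A variable affects $g$ only if its $k-1$ teammates all choose $1$. So $0<E[gs_j]\le2^{-k}$, and
$$0<E[qY]\le2k.\tag{2}$$

The probability $p$ that $g=1$ equals $1-(1-2^{-k})^{2^k}$, which lies in $[1/2,3/4]$. The events $\{g(s)=1\}$ and $\{g(-s)=0\}$ are increasing. By Harris's inequality and oddness, $P(q\ne0)\ge2p(1-p)\ge3/8$.

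Each value of $Y$ has probability at most $m^{-1/2}$, and the values are spaced by $2$. So $P(|Y|\le\sqrt m/8)\le1/4$ when $m\ge64$. It follows that $E|qY|\ge\sqrt m/64$. With (2), this gives
$$E(qY)^-\ge\sqrt m/128-k.\tag{3}$$

*Step 2: cancellation.* For large $n$, define
$$\gamma=\frac{E[qY]}{E(qY)^-},\qquad\chi=q\cdot\left(1+\gamma\mathbf 1_{\{qY<0\}}\right).$$
By (2) and (3), $0<\gamma=O(\log n/\sqrt n)$. The function $\chi$ is odd, and $E[\chi Y]=0$. It is invariant under permutations of teams and permutations within teams. So the numbers $E[\chi s_j]$ are all equal, and hence all zero.

*Step 3: the game.* Pair the players and assign signs $\epsilon_i=-\epsilon_{i'}$. For each $i$, evaluate $q$ and $\chi$ on $m$ players other than $i$ and $i'$. For $0<\eta<1$, set
$$r_i=q+\eta s_{i'},\qquad d_i=\chi+\eta s_{i'}\left(1-(1-\epsilon_i)\frac{|q|}{E|q|}\right).$$
Then $d_i$ is odd, $E[d_is_{i'}]=\eta\epsilon_i$, and $E[d_is_j]=0$ for every other $j$.

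The function $r_i$ is increasing and nowhere zero. Where $q=0$ we have $d_i/r_i=1$. Elsewhere, $d_i/r_i$ tends to $1$ or $1+\gamma$ as $\eta\to0$. So for small $\eta$ the ratio is positive, and its maximum is less than $1+2\gamma$ times its minimum.

Choose $C$ so that $2\gamma\le C\log n/\sqrt n$ for all large $n$. Lemma 3 supplies $w$, and Lemma 2 applies to the resulting game. □

### 7.2. The bounds for fictitious play

In the next two lemmas, $P$ is a product measure on $S_{-i}$.

**Lemma 4.** *For each $j$, let $b_j$ be at least as large as every point in the support of $s_j$. Let $E_j$ denote expectation with $s_j$ set equal to $b_j$. For every increasing set $A$,*
$$\sum_j\left(E_j\mathbf 1_A-P(A)\right)\ge P(A)(1-P(A)).$$
*In the binary case with $b_j=1$, this remains true when the $j$th term is multiplied by $p_j=P(s_j=b_j)$.*

**Proof.** Let $\pi_j$ be the probability of $A$ given all coordinates other than $j$. If $\pi_j>0$, then setting $s_j=b_j$ gives a point of $A$. So the $j$th term is at least
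$$E\left[\mathbf 1_{\{\pi_j>0\}}(1-\pi_j)\right]\ge E[\pi_j(1-\pi_j)].$$
In the binary case $\pi_j\in\{0,p_j,1\}$, so $p_j\mathbf 1_{\{\pi_j>0\}}(1-\pi_j)=\pi_j(1-\pi_j)$. In both cases, sum over $j$ and apply the Efron–Stein inequality to $\mathbf 1_A$. □

Suppose that $P$ has full support and $b_j=\max S_j$. Define
$$Z_1=\sum_j\left(\mathbf 1_{\{s_j=b_j\}}/p_j-1\right),\qquad Z_2=\sum_j\left(\mathbf 1_{\{s_j=b_j\}}-p_j\right).$$
Both are increasing and have mean zero. By Lemma 4, $Z=Z_1$ satisfies
$$E[\mathbf 1_AZ]\ge P(A)(1-P(A))\quad\text{for all increasing }A.\tag{4}$$
In the binary case, so does $Z=Z_2$.

**Lemma 5.** *Let $d=cr$ be as in (1), with $Ed=0$, and suppose $P$ is not a point mass. Let $Z$ be increasing with $EZ=0$. Then*
$$\min\{Er^+,Er^-\}\ge\frac{E|r|}{1+\kappa}>0,\tag{5}$$
$$E[dZ]\ge E[rZ]-\frac{\kappa-1}{2}\,E|r|\,E|Z|.\tag{6}$$
*If moreover $Z$ satisfies (4) and $(\kappa^2-1)E|Z|<2$, then $E[dZ]>0$.*

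**Proof.** The support of $P$ contains two distinct ordered points, so $E|r|>0$. Since $Ed^+=Ed^-$, each of $Er^+$ and $Er^-$ is at most $\kappa$ times the other. This gives (5).

Pointwise,
$$dZ\ge rZ-(\kappa-1)(r^+Z^-+r^-Z^+).$$
Each product in parentheses has one increasing and one decreasing factor. Harris's inequality and $EZ^\pm=E|Z|/2$ give (6).

Under (4),
$$\begin{aligned}E[rZ]&=\int_{\mathbf R}E[\mathbf 1_{\{r>v\}}Z]\,dv\ \ge\int_{\mathbf R}P(r>v)P(r\le v)\,dv\\&\ge P(r\le0)\,Er^++P(r>0)\,Er^-\ \ge\ \frac{E|r|}{1+\kappa}.\end{aligned}$$
Substituting this in (6) proves the last claim. □

**Proof of Theorem 2.** (a) Let $b_j$ be $j$'s largest best response to $\sigma$. Start a standard path at $x_j^0=(1-\varepsilon)\sigma_j+\varepsilon\delta_{b_j}$. This is the perturbation of [6], applied to each marginal. As long as all past play is at least $b$,
$$x_j^t=(1-\theta)\sigma_j+\theta\nu_j,\tag{7}$$
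where $\theta\ge\varepsilon$ does not depend on $j$, and $\nu_j$ is supported on $\{s_j\ge b_j\}$.

We show that, against any such beliefs, $b_i$ is strictly better than every $a<b_i$. Then (7) holds forever, by induction. For a player $j$ who mixes, the probability of $\{s_j\ge b_j\}$ always exceeds its equilibrium value by at least $\varepsilon(1-\sigma_j(b_j))>0$. So $\sigma$ is repelling.

Let $d=cr$ be the gain from raising $a$ to $b_i$, and let $P=\sigma_{-i}$. Since $Ed\ge0$, we have $Er^-\le\kappa Er^+$. Some opponent mixes, so $E|r|>0$ and hence $Er^+>0$. Therefore $r$ and $d$ are positive at every profile that is at least $b_{-i}$. For $n=2$, the expected gain is $(1-\theta)Ed+\theta E_\nu d>0$, as required.

For general $n$, put $\alpha=P(r>0)$. For $v\ge0$, the set $\{r>v\}$ has probability at most $\alpha$, and $\{r\ge-v\}$ has probability at least $\alpha$. Applying Lemma 4 to these sets and integrating over $v$ gives
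$$\sum_{j\ne i}E_jr^+\ge(n-\alpha)Er^+,\qquad\sum_{j\ne i}E_jr^-\le(n-1-\alpha)Er^-.$$
The function $G=r^+-\kappa r^-$ is increasing, and $G\le d$. If $\kappa^2\le1+1/n$, then
$$\sum_{j\ne i}E_jG\ge\left[1-(\kappa^2-1)(n-1-\alpha)\right]Er^+>0.$$

Under (7), let $Q$ be the random set of opponents whose strategies are drawn from the $\nu_j$. Given $Q=\emptyset$, the expected gain is $Ed\ge0$. Given a nonempty $Q$, monotonicity of $G$ shows that the expected gain is at least $E_jG$ for each $j\in Q$. By symmetry, a uniformly chosen member of $Q$ is uniformly distributed over the opponents. The expected gain is thus at least
$$\frac{\Pr(Q\ne\emptyset)}{n-1}\sum_{j\ne i}E_jG>0.$$

(b) Now $b$ is the largest profile. Let $x_j(\theta)=(1-\theta)\sigma_j+\theta\delta_{b_j}$. For a player $i$ and $a<b_i$, let $f(\theta)$ be the expectation under $x(\theta)$ of the gain $d$ from raising $a$ to $b_i$. Then $f(0)=0$ and
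$$(1-\theta)f'(\theta)=E[dZ_1],$$
where the expectation and $Z_1$ refer to $x(\theta)$.

Every $p_j$ is at least $\beta$, so $E|Z_1|\le(\operatorname{Var}Z_1)^{1/2}<\sqrt{n/\beta}$. By Lemma 5, $f'>0$ at every zero of $f$ in $[0,1)$. Hence $f>0$ on $(0,1)$. A standard path from $x(\varepsilon)$ therefore plays $b$ forever, and $\sigma$ is repelling.

(c) Describe profiles by the probabilities $p_j$ of choosing $1$. Let $p^*$ be the equilibrium, and let $f_i(p)=E_pd_i$. Take speeds $\lambda_j=p_j^*$, and put $v_j(p)=\lambda_j(1-p_j)$.

At $p^*$ we have $\nabla f_i\cdot v=E[d_iZ_2]$. This is positive by Lemma 5, because $E|Z_2|<\sqrt n/2$. So there is a closed ball $U\subset(0,1)^n$ around $p^*$ such that $\nabla f_i(p)\cdot v(p')>0$ for all $i$ and all $p,p'\in U$.

Start from the common product prior $p^*+\varepsilon v(p^*)\in U$, where every $f_i$ is positive. While the path is in $U$, everyone plays $1$, the state moves by $a_tv(p)$, and every $f_i$ increases. If the path stayed in $U$, it would converge to $(1,\dots,1)\notin U$. So it leaves $U$, for all small $\varepsilon$ and all $T$. □

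**Proof of Theorem 3.** Let $m=n-1$.

*Lower bound.* Let $B_m$ be the maximum over $p$ of $E|\mathrm{Bin}(m,p)-mp|$. We claim that
$$B_m\le(1+o(1))\sqrt{m/(2\pi)}.$$
If $p(1-p)\le1/(2\pi)$, bound the expectation by the standard deviation. For the remaining $p$, the central limit theorem holds uniformly. Since the standardized sums have second moment one, the expectation is $(1+o(1))\sqrt{2mp(1-p)/\pi}$. The claim follows from $p(1-p)\le1/4$.

Suppose $(\kappa^2-1)B_m<2$. Let $f_i(p)$ be $i$'s expected gain when each opponent chooses $1$ with probability $p$. Then $p(1-p)f_i'(p)=E[d_iZ_2]$. By Lemma 5, this is positive at every zero of $f_i$ in $(0,1)$.

If $p^*$ is the common equilibrium probability, then every $f_i$ is positive on $(p^*,1)$. As in Theorem 2(b), the equilibrium is repelling. So $\kappa_n^2\ge1+2/B_m$, which gives the lower bound.

*Upper bound.* Let $n\ge4$, $Y=s_2+\dots+s_n$ and $M=E_0|Y|>1$. For $1/M<\gamma<1$, put
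$$d_1=s_2-\gamma\operatorname{sgn}Y,\qquad d_j=s_1\quad(j\ge2),$$
where $\operatorname{sgn}0=0$. Apply Lemma 3 with $r_1=s_2$, $r_j=s_1$ and $\varphi=\log$ on $(1,\kappa)$. Up to positive factors, these are the gains of a $\kappa$-GSSC for any $\kappa>(1+\gamma)/(1-\gamma)$. They are odd, so the uniform profile is an equilibrium.

On a standard path with upward tie-breaking, players $2,\dots,n$ always make the same choice. Hence
$$x_j^t-x_2^t=\frac{T}{T+t}\,(x_j^0-x_2^0)\qquad(j\ge2).$$
Let $\tilde F(y)$ be the value of $F_1$ at $x_2=\dots=x_n=y$. It is an odd polynomial, and $\tilde F'(0)=E_0[d_1Y]=1-\gamma M<0$.

Apply Lemma 1 to the pair $(x_1,x_2)$, with polynomials $\tilde F(x_2)$ and $x_1$. The errors are $e_1^t=F_1(x^t)-\tilde F(x_2^t)$ and $e_2^t=0$. They are $O(|x^0|)$ and tend to zero. The lemma and the last display give weak stability.

Letting $\gamma\downarrow1/M$ yields $\kappa_n\le(M+1)/(M-1)$. Finally, $M\sim\sqrt{2n/\pi}$, and $M=3/2$ when $n=4$. □

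### 7.3. The logarithm

The gain $r$ need not be bounded in terms of $E|r|$. We therefore cut it into bounded slices before applying Talagrand's inequality.

**Lemma 6.** *There is $c_1>0$ such that the following holds for all large $n$. Let $r$ be increasing on $\{-1,1\}^{n-1}$, with the uniform measure. Suppose $\omega=E|r|>0$ and $Er^\pm\ge\omega/3$. If $E[rs_j]\le n^{-1/10}\omega$ for all $j$, then*
$$\sum_jE[rs_j]\ge c_1\omega\log n.$$

**Proof.** Normalize $\omega=1$. Let $\tilde r$ be $r$ minus a median of $r$. Depending on the sign of the median, $|\tilde r|$ dominates $r^+$ or $r^-$. So $E|\tilde r|\ge1/3$.

Put $\tau=1/12$. For each integer $k$, define the increasing function
$$g_k=\min\{1,(\tilde r/\tau-k)^+\},$$
and let $I_{kj}=E[g_ks_j]=\|D_jg_k\|_1$. Only finitely many $g_k$ are nonconstant, and $\tau\sum_kI_{kj}=E[rs_j]$. In particular, $I_{kj}\le12n^{-1/10}$.

We have $\operatorname{Var}g_k\ge P(g_k=0)P(g_k=1)$. The first factor is at least $1/2$ for $k\ge0$, and the second is at least $1/2$ for $k<0$. Hence
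$$\tau\sum_k\operatorname{Var}g_k\ge\frac\tau2\sum_{l\ge1}P(|\tilde r|\ge l\tau)\ge\frac{E|\tilde r|-\tau}{2}\ge\frac18.$$

For $I=I_{kj}>0$ we have $I\le\|D_jg_k\|_2\le\sqrt I$. The map $y\mapsto y^2/\log(ey/I)$ is increasing for $y\ge I$. So the $j$th term in Talagrand's inequality for $g_k$ is at most $2I/\log(1/I)$. Summing over $j$ and $k$,
$$\frac18\le\frac{2C_0}{\log(n^{1/10}/12)}\sum_jE[rs_j].\qquad\square$$

**Proof of Theorem 4.** Put $c_0=c_1/4$ and $\gamma=\kappa-1$. Suppose that $n$ is large and $\gamma\sqrt n\le c_0\log n$. In particular, $\kappa\le2$.

Rescale the utilities so that $J$ is skew-symmetric, and write $d_i=c_ir_i$ as in (1). Define
$$\omega_i=E|r_i|,\qquad\Omega=\sum_i\omega_i,\qquad R_{ij}=E[r_is_j]\ge0.$$
By a common rescaling, assume $\max_i\omega_i=1$.

For a vector $f\ge0$, inequality (6) with $Z=\sum_{j\ne i}f_js_j$ gives
$$(Jf)_i\ge(Rf)_i-\gamma\omega_i\|f\|_2.\tag{8}$$
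Taking $f$ to be the negative part of the $i$th row of $J$, we obtain
$$\Big(\sum_j(J_{ij}^-)^2\Big)^{1/2}\le\gamma\omega_i.\tag{9}$$

Call $i$ a *follower* if $R_{i,j(i)}>n^{-1/10}\omega_i$ for some $j(i)$. For a follower, (8) with a unit vector gives
$$J_{i,j(i)}\ge\tfrac12n^{-1/10}\omega_i.\tag{10}$$
For any other player, Lemma 6 applies by (5). So (8) with $f=(1,\dots,1)$ gives
$$\sum_jJ_{ij}\ge\begin{cases}3c_0\,\omega_i\log n&\text{if }i\text{ is not a follower},\\-c_0\,\omega_i\log n&\text{if }i\text{ is a follower}.\end{cases}\tag{11}$$

The entries of $J$ sum to zero. By (11), the followers must therefore carry at least half of $\Omega$. Using (10), skew-symmetry, the Cauchy–Schwarz inequality and (9),
$$\tfrac14n^{-1/10}\Omega\le\sum_{i\text{ follower}}J^-_{j(i),i}\le\gamma\sqrt n\Big(\sum_j\omega_j^2\Big)^{1/2}\le c_0\sqrt\Omega\,\log n.$$
Thus $\Omega\le16c_0^2n^{1/5}\log^2n\le\sqrt n$.

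Now take a player $h$ with $\omega_h=1$. By (9), $J_{hj}=-J_{jh}\le\gamma\omega_j$ for every $j$. Since $\gamma<\frac12n^{-1/10}$, (10) shows that $h$ is not a follower. But
$$\sum_jJ_{hj}\le\gamma\Omega\le\gamma\sqrt n\le c_0\log n,$$
which contradicts (11). □
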